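# The output quality of official statistics without a training set: sharp bounds under prior probability shift

Claude

*Autonomous unpublished manuscript*

## Abstract

Official statistics based on classification algorithms use annotated data twice: to train the algorithm and to correct its misclassification bias. Meertens et al. (2022) showed that, under prior probability shift, the bias of the calibration estimator is proportional to the drift. They concluded that avoiding this bias calls for investment in training data. We determine what can be achieved without that investment. We assume that the feature distributions of two periods are known exactly, that one annotated sample from the first period is available, and that the feature space may be arbitrarily large. Errors and drifts are measured in the chi-squared norm. Let $\tau<1$ be the largest bias per unit of drift of the calibration estimator that uses the true class probabilities. We construct an estimator whose root mean squared error per unit of drift, for large samples and uniformly in the feature space, is $0$ for two classes and at most $\tau/(2-\tau)$ for more classes. Our main result is a matching lower bound. For four or more classes, least favourable base rates and all sufficiently small drift sizes, no estimator improves on $\tau/(2-\tau)$. For three classes, that constant is optimal within a factor $\sqrt2$. If the direction of the drift is uniformly random instead, then the minimax error for three equally large classes tends to zero if $\tau<3/4$, but not if $\tau>3/4$.

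**Keywords:** *official statistics, misclassification bias, prior probability shift, unlabelled data, minimax lower bound*

## 1 Introduction

A national statistical institute (NSI) that counts objects by means of a classification algorithm typically holds the features of the entire population, period after period. Manual annotations are the scarce resource. Some of them are spent on a training set, from which the algorithm is learnt. The others form a test set, which is needed because counts of predicted classes are biased (Bross, 1954).

Two corrections of this *misclassification bias* are in common use. Kloos et al. (2020) showed that the *calibration estimator* is more accurate than the *misclassification estimator* if the test set is drawn from the target population. Meertens et al. (2022) considered the case in which the test set stems from an earlier period and the class proportions have drifted since. That type of concept drift is called *prior probability shift*, or label shift. For two classes, they proved that the calibration estimator then has a bias that is linear in the drift and persists however large the test set is. The misclassification estimator has no such bias, but its variance is large unless the classifier is accurate. They inferred that NSIs will in general need more training data. They also asked whether other estimators reduce the bias further, and whether changes in the distribution of the unlabelled data can be exploited.

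Many other estimators are available. Examples are maximum likelihood (Saerens et al., 2002; Garg et al., 2020), moment estimators (Lipton et al., 2018; Vaz et al., 2019), semiparametric estimators (Tian et al., 2023) and the combination of the two corrections by Kloos (2021). Their guarantees presuppose scores that tell all classes apart, either given or learnt from annotated data. Forman (2008) and Tasche (2021) discuss how much the accuracy of those scores matters. Gerber et al. (2023) prove lower bounds for two classes and a single unlabelled sample, in which the required number of annotations grows with the size of the feature space.

A second line of work learns from the drift itself. For two classes, a classifier that separates two populations with different class proportions also separates the classes (du Plessis et al., 2013; Metodiev et al., 2017). For $K$ classes, Roberts et al. (2022) obtain identification from unlabelled data, assuming a separability condition and at least $K$ populations with linearly independent class proportions. An NSI that compares two periods has only two populations. With two populations, the first iteration of the unfolding method by Andreassen et al. (2020) reproduces the calibration estimator with the true class probabilities, and hence also its bias. Their later iterations involve training on the labelled sample. To the best of our knowledge, it is not known how much of the bias can be removed without such training.

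In this paper, we answer that question in terms of the slope $\tau$ of the bias found by Meertens et al. (2022). We treat the feature distributions of both periods as known and place no restriction on the feature space. For two classes, the bias can be removed entirely, as the work cited above suggests. For more classes, we reduce the slope from $\tau$ to $\tau/(2-\tau)$. We then construct populations with four or more classes in which *no estimator* does better, until the number of annotations is of the order needed to train the classifier. Finally, we show that for drifts in a random direction the answer depends on the accuracy that the features permit. For three equally large classes, the critical slope is $3/4$.

Section 2 describes the setting, the estimator and the three theorems. Section 3 illustrates them numerically and translates them into recommendations. Section 4 concludes. All proofs are in Appendix A.

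## 2 Methods

In Subsection 2.1, we recall the bias of the calibration estimator and extend its slope to any number of classes. In Subsection 2.2, we specify what it means to work without a training set and we define our estimator. Subsection 2.3 contains the upper and lower bounds.

### 2.1 The production process with a training set

Each object has a class $s\in\{1,\dots,K\}$ and features $x$. The distribution $F_a$ of the features within class $a$ is the same in both periods. The vector of class proportions, or *base rates*, is $\alpha$ in the first period and $\alpha'=\alpha+\delta$ in the second, with all $\alpha_a>0$. The *drift* $\delta$ lies in the space $\mathbb R^K_0$ of vectors whose entries sum to zero. The feature distributions in the two periods are
$$F=\sum_a\alpha_aF_a\qquad\text{and}\qquad F'=\sum_a\alpha'_aF_a .$$
A choice of the feature space, the $F_a$, $\alpha$ and $\delta$ is called a *setting*. Expectations $\mathbb E$ and variances $V$ refer to the first period.

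We use the chi-squared inner product and norm,
$$\langle y,y'\rangle=\sum_a\frac{y_ay'_a}{\alpha_a},\qquad \|y\|^2=\langle y,y\rangle ,$$
and we measure output quality by $\mathrm{MSE}(\hat\alpha)=\mathbb E\|\hat\alpha-\alpha'\|^2$. Note that $\|\alpha\|=1$ and that $\mathbb R^K_0$ is the orthogonal complement of $\alpha$. For two classes, $\|\delta\|=|\delta_1|/\sqrt{\alpha_1\alpha_2}$, so the ratio of error to drift has its usual meaning.

Let $\eta=\eta(x)$ be the vector of class probabilities $\mathbb P(s=a\mid x)$ in the first period. Since $dF_a/dF=\eta_a/\alpha_a$, the density ratio of the two periods is
$$r=\frac{dF'}{dF}=1+\langle\delta,\eta\rangle. \tag{1}$$
Unlimited training data would reveal $\eta$. The calibration estimator would then equal
$$\int\eta\,dF'=\alpha+M\delta,\qquad\text{where } My=\mathbb E[\langle y,\eta\rangle\,\eta].$$
We call this the *ideal calibration estimator*. Its bias is $M\delta-\delta$. The operator $M$ is self-adjoint on $\mathbb R^K_0$, with eigenvalues in $[0,1]$ by Jensen's inequality. Hence, the largest bias per unit of drift is
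$$1-\min_{y\in\mathbb R_0^K,\ \|y\|=1}\mathbb E\langle y,\eta\rangle^2\;=\;\max_{f\text{ nonconstant}}\frac{\mathbb E\,V(f(s)\mid x)}{V(f(s))}, \tag{2}$$
where the equality follows by putting $f(a)=y_a/\alpha_a$. We call Expression (2) the *slope* of the setting.

For two classes, with $x$ the output of a classifier, the slope is the quantity $T/(\beta(1-\beta))$ in Theorem 1 of Meertens et al. (2022). It equals $4p(1-p)$ if the classes are equally large and both are recognised with probability $p$. Replacing the features by a function of them cannot decrease Expression (2). Therefore, no classifier gives a calibration estimator with a smaller slope than the ideal one.

The assumption that the slope is at most $\tau<1$ says that the features are informative about every contrast between the classes. It does not say that we know how to extract the information. Throughout, we write
$$\kappa=\frac{\tau}{2-\tau}.$$

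### 2.2 The production process without a training set

We make three assumptions on the available data. First, there is one annotated sample $(x_1,s_1),\dots,(x_n,s_n)$, drawn independently from the first period. Second, the populations are so large that $F$ and $F'$ are known. Third, nothing is known about the relation between features and classes, other than a bound on the slope.

An *estimator* is any measurable function of the annotated sample, $F$ and $F'$. We define
$$R_n(\alpha,\tau,D)=\inf_{\hat\alpha}\ \sup\ \sqrt{\mathrm{MSE}(\hat\alpha)}, \tag{3}$$
where the supremum runs over all settings with base rates $\alpha$, slope at most $\tau$ and $\|\delta\|\le D$. An estimator is allowed to train a classifier on the annotated sample. However, for each $n$ the supremum includes feature spaces that are too large for such training to succeed. The limit of the nonincreasing sequence $R_n$ therefore describes a sample that is large as a test set but too small as a training set.

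Our estimator uses a real-valued score $g(x)$ that distinguishes the two *periods*. It is standardised to have mean $0$ and variance $1$ under $F$. The natural choice is the standardised density ratio $r$. In practice one would approximate $r$ by a classifier that predicts the period from the features, which requires no annotations.

Let $e_a$ be the $a$-th unit vector and let $\bar\alpha$ be the vector of class proportions in the annotated sample. Put
$$\Delta=\int g\,dF',\qquad \hat\mu=\frac1n\sum_{i=1}^n g(x_i)\,(e_{s_i}-\bar\alpha).$$
The *projection estimator* is
$$\hat\alpha_g=\bar\alpha+\frac{\Delta}{\sum_a\hat\mu_a^2/\bar\alpha_a}\,\hat\mu , \tag{4}$$
with each entry truncated to $[0,1]$. The second term is omitted if a class is absent from the sample, if $\hat\mu=0$, or if $F'=F$.

For two classes, the first entry of Expression (4) is $\bar\alpha_1+\Delta/(\bar g_1-\bar g_2)$, with $\bar g_a$ the sample mean of $g$ in class $a$. This is the ratio estimator of Vaz et al. (2019) applied to the change between the periods, in the spirit of Kloos (2021). In general, if $g$ is the standardised $r$, then $\hat\mu$ estimates the direction $M\delta$ in which the ideal calibration estimator moves (cf. Andreassen et al., 2020). The step length estimates the one that minimises the error along that direction, as in the first step of the method of Craig (1955) for linear systems.

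### 2.3 Theoretical results

The first theorem bounds the error of the projection estimator, also when the score only approximates $r$.

**Theorem 1.** *Consider a setting with slope at most $\tau<1$. Let $g$ be a standardised score that does not depend on the annotated sample, and whose squared correlation with $r$ under $F$ is $1-\gamma^2$, with $0\le\gamma<1$. If $\delta=0$, put $\gamma=0$. Then, with $H=\sum_a1/\alpha_a$,*
$$\sqrt{\mathrm{MSE}(\hat\alpha_g)}\le c\,\|\delta\|+\frac{10H}{\sqrt{n(1-\tau)(1-\gamma^2)}}, \tag{5}$$
*where $c=0$ if $K=2$, and $c=(\kappa+\gamma)/(1+\kappa\gamma)$ if $K\ge3$.*

*Proof.* See Appendix A. ∎

Two observations are in order. First, the feature space does not appear in Expression (5). Second, the standardised $r$ has $\gamma=0$, and $\kappa<\tau$ for $0<\tau<1$. For large $n$, an estimator without training data thus has a smaller worst-case error than the calibration estimator with unlimited training data.

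The projection estimator uses only the class means of $r$. One might hope to gain from higher moments of $r$, from the features themselves, or from further unlabelled periods. Our main theorem shows that, in the worst case, there is nothing to gain for four or more classes.

**Theorem 2.** *Let $0<\tau<1$ and $0<D\le\sqrt{(1-\tau)/8}$.*

*(a) Let $K\ge4$. There are base rates $\alpha$, depending only on $K$ and $\tau$, with the following property. For every $d\ge1$, there are $2^{d+1}$ settings on a common finite feature space, all with base rates $\alpha$, slope $\tau$ and $\|\delta\|=D$, such that every estimator satisfies*
$$\mathrm{MSE}(\hat\alpha)\ge(1-2^{\,n-d})\,\kappa^2D^2 \tag{6}$$
*in at least one of them. Moreover, the settings can be extended with further periods, whose drifts span a subspace of dimension $K-2$, such that Expression (6) still holds if the feature distributions of those periods are known too.*

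*(b) Let $K=3$. For every $\kappa'<\kappa/\sqrt{1+\kappa^2}$, there are base rates $\alpha$ such that $R_n(\alpha,\tau,D)\ge\kappa'D$ for all $n$.*

*(c) Let $K=2$ and $\alpha=(\frac12,\frac12)$. For every $n$, an estimator that is given $F'$ but not $F$ has worst-case mean squared error at least $D^2$ over the settings with slope $0$ and $\|\delta\|=D$.*

*Proof.* See Appendix A. ∎

Letting $d\to\infty$ in Theorem 2, and taking $\gamma=0$ in Theorem 1, gives the minimax error.

**Corollary.** *Let $\tau$ and $D$ be as in Theorem 2. Then $\sup_\alpha\lim_{n\to\infty}R_n(\alpha,\tau,D)/D$ equals $0$ for $K=2$, lies between $\kappa/\sqrt{1+\kappa^2}$ and $\kappa$ for $K=3$, and equals $\tau/(2-\tau)$ for every $K\ge4$.*

Theorem 2(a) is sharp in two further respects. First, for fixed $\tau$, a number of annotations of order $d$ suffices to single out the true setting, and with it the classifier (see the end of its proof). Beating the bound is therefore as expensive as training, up to a constant factor.

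Second, the dimension $K-2$ cannot be raised. Each further period $j$, with drift $\delta^{(j)}$ and density ratio $r_j$, yields the linear equation
$$\langle\delta,M\delta^{(j)}\rangle=\int(r_j-1)\,dF'.$$
Its coefficient vector $M\delta^{(j)}=\mathbb E[(r_j-1)e_s]$ can be estimated by a sample mean. Since $M$ is invertible, $K-1$ linearly independent drifts determine $\delta$.

In Theorem 2, the drift is tuned to the errors of the best classifier. We now ask what remains if it is not. Let $\bar R_n(\alpha,\tau,D)$ be defined as in Expression (3), except that the mean squared error is averaged over $\delta$, uniformly on the sphere of radius $D$ in $\mathbb R^K_0$. The supremum then runs over the feature space and the $F_a$ only.

**Theorem 3.** *Let $0<D\le\min_a\sqrt{\alpha_a}$.*

*(a) Suppose that $K=3$ and $\tau<3/4$, or that $K\ge4$ and $\tau<1/(4K-4)$. Then $\bar R_n(\alpha,\tau,D)\to0$ as $n\to\infty$.*

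*(b) Suppose that $\alpha=(\frac13,\frac13,\frac13)$ and $3/4<\tau<1$. Then, for all $n$,*
$$\bar R_n(\alpha,\tau,D)\ge\frac{4\tau-3}{5-4\tau}\cdot\frac D{\sqrt2}.$$

*Proof.* See Appendix A. ∎

The value $3/4$ has a geometric explanation. With three classes, the higher class-conditional moments of $r$ identify almost every drift, unless $\eta$ has an elliptically symmetric distribution. Such a distribution must fit inside the probability triangle. The most informative one is uniform on the inscribed circle, and its slope is $3/4$.

## 3 Results

We first compare the bounds numerically (Subsection 3.1). We then describe the least favourable population (Subsection 3.2) and summarise when a training set is needed (Subsection 3.3).

### 3.1 Error per unit of drift

Table 1 evaluates the Corollary. For three or more classes and accurate features, the unlabelled data remove about half of the worst-case bias of the calibration estimator. The other half cannot be removed. The gap between our bounds for three classes is of order $\tau^3$ as $\tau\to0$.

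| Ideal calibration estimator ($\tau$) | Best estimator, $K=2$ | Best estimator, $K=3$ | Best estimator, $K\ge4$ |
|:-:|:-:|:-:|:-:|
| 0.2 | 0 | 0.110 to 0.111 | 0.111 |
| 0.4 | 0 | 0.243 to 0.250 | 0.250 |
| 0.6 | 0 | 0.394 to 0.429 | 0.429 |
| 0.8 | 0 | 0.555 to 0.667 | 0.667 |

*Table 1: Worst-case root mean squared error per unit of drift as $n\to\infty$, rounded to three decimals. The last three columns refer to estimation without a training set.*

### 3.2 The least favourable population

Table 2 shows the population behind Theorem 2(a) for $\tau=0.2$. The best classifier divides the objects into four cells. It recognises classes 2 and 3 without error, and classes 1 and 4 with probability $0.9$.

| | Cell I | Cell II | Cell III | Cell IV |
|:--|:-:|:-:|:-:|:-:|
| Class 1 | 4500 → 5400 | 500 → 600 | | |
| Class 2 | | 4000 → 3900 | | |
| Class 3 | | | 4000 → 4100 | |
| Class 4 | | | 500 → 400 | 4500 → 3600 |
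| Total | 4500 → 5400 | 4500 → 4500 | 4500 → 4500 | 4500 → 3600 |

*Table 2: Counts in the first and the second period.*

Cell I grows and cell IV shrinks, so the unlabelled data reveal both. Cells II and III keep their size, so the boundary between them stays hidden. Now interchange the names of classes 2 and 3. The unlabelled data do not change. The annotated sample shows in both versions that a tenth of class 1 lies in the union of cells II and III. As long as the boundary has not been learnt, the sample cannot show whether those objects resemble class 2 or class 3.

The counts in the second period are $(6000,3900,4100,4000)$ in one version and $(6000,4100,3900,4000)$ in the other. The projection estimator converges to their midpoint. Its error is $1/9$ of the drift, which is exactly $\kappa$.

### 3.3 The need for a training set

Under the assumptions of Subsection 2.2, three cases arise. First, for a dichotomous variable, a test set suffices for consistent estimation, and any score that is correlated with $r$ will do. Theorem 2(c) shows that this depends on keeping the unlabelled data of the period in which the test set was drawn.

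Second, for three or more classes, a guarantee that holds for all base rates and all drifts requires training data or other knowledge about the features. This is the case for every positive slope, however small.

Third, if a guarantee on average over the direction of the drift is acceptable, then sufficiently informative features can replace the training set. For instance, consider three equally large classes. The condition $\tau<3/4$ holds if some classifier recognises each class with probability $p>2/3$ and spreads its errors evenly, because the slope of that classifier is $1-(3p-1)^2/4$. The classifier only has to exist and need not be found.

## 4 Conclusions and Discussion

We have studied how far the bias identified by Meertens et al. (2022) can be reduced if annotations are available for testing but not for training. With known feature distributions, the minimax error per unit of drift is $0$ for two classes. For four or more classes and least favourable base rates, it is exactly $\tau/(2-\tau)$. Hence, training data are dispensable for consistent estimation in the dichotomous case that they analysed. For more classes, their warning about the cost of training data applies, in the worst case, to every estimator.

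We stress that knowing $F$ and $F'$ is an idealisation. It is stronger than neglecting the sampling error of a single population mean. The lower bounds are not affected, because finite unlabelled samples can be simulated from $F$ and $F'$. Theorem 1 quantifies the effect of an imperfect score, but it does not say how large the populations must be to obtain a good one. Theorem 3(a) uses the exact density ratio and provides no rate of convergence.

Three questions remain open. The first is the exact minimax constant for three classes. The second is whether the critical slope for random drifts stays bounded away from zero as the number of classes grows. The third is how the bounds change if the distributions $F_a$ are only approximately stable over time.

## A Appendix

Throughout, we write $\lambda=1-\tau$, so that $\lambda=(1-\kappa)/(1+\kappa)$. We will use that $|\delta_a|\le\|\delta\|\sqrt{\alpha_a}$. In particular, $\alpha_a+\delta_a\geq0$ whenever $\|\delta\|^2\le\alpha_a$.

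### A.1 The upper bound

We start with the limit of the projection estimator. The last step in the proof below is the classical argument for the inequalities of Kantorovich and Wielandt (see Bauer and Householder, 1960).

**Lemma 1.** *Under the assumptions of Theorem 1, let $\delta\neq0$ and $\mu=\mathbb E[g(x)e_s]$. Then $\mu\in\mathbb R_0^K$, $\Delta=\langle\delta,\mu\rangle$ and $\|\mu\|^2\ge\lambda(1-\gamma^2)$. Moreover, $\delta^*=\Delta\mu/\|\mu\|^2$ satisfies $\|\delta-\delta^*\|\le c\|\delta\|$.*

*Proof.* The entries of $\mu$ sum to $\mathbb E g=0$. For $y\in\mathbb R^K_0$, write $Sy=\langle y,\eta\rangle$, and let $\|\cdot\|_2$ be the norm of $L^2(F)$. Expression (2), Jensen's inequality and $\mu=\mathbb E[g\eta]$ give
$$\lambda\|y\|^2\le\|Sy\|_2^2\le\|y\|^2,\qquad\langle y,\mu\rangle=\mathbb E[g\,Sy]. \tag{7}$$
By Expression (1), $S\delta=r-1$. Hence $\Delta=\mathbb E[g\,S\delta]=\langle\delta,\mu\rangle$, and
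$$\|\delta\|^2\|\mu\|^2\ge\Delta^2=(1-\gamma^2)\|S\delta\|_2^2\ge\lambda(1-\gamma^2)\|\delta\|^2 .$$
This proves the bound on $\|\mu\|$. It also shows that $\delta^*$ is the orthogonal projection of $\delta$ on the line through $\mu$. If $K=2$, that line is all of $\mathbb R^2_0$, so $\delta^*=\delta$.

Let $K\ge3$ and assume that $\delta^*\ne\delta$. Let $y$ and $y'$ be the unit vectors in the directions of $\delta$ and $\delta-\delta^*$, respectively. Then $t=\langle y,y'\rangle$ equals $\|\delta-\delta^*\|/\|\delta\|$.

By Expression (7), $Sy'$ is orthogonal to $g$. The component of $Sy$ that is orthogonal to $g$ has norm $\gamma\|Sy\|_2$. With $W=\|Sy\|_2^2+\|Sy'\|_2^2$, it follows that $2|\mathbb E[Sy\,Sy']|\le\gamma W$. Applying Expression (7) to $y+y'$ and to $y-y'$ yields
$$2\lambda(1+t)\le(1+\gamma)W,\qquad(1-\gamma)W\le2(1-t).$$
Eliminating $W$ gives $(1-\kappa)(1-\gamma)(1+t)\le(1+\kappa)(1+\gamma)(1-t)$. This is equivalent to $t\le(\kappa+\gamma)/(1+\kappa\gamma)$. ∎

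*Proof of Theorem 1.* If $\delta=0$, then $\hat\alpha_g=\bar\alpha$ has mean squared error $(K-1)/n$, and the claim holds. Let $\delta\ne0$, so that $F'\neq F$ by Expression (7). Define
$$\tilde\mu=\frac1n\sum_ig(x_i)e_{s_i},\qquad \xi=\max_a\Big|\frac{\bar\alpha_a}{\alpha_a}-1\Big|,\qquad\zeta=\frac{3\|\tilde\mu-\mu\|}{2\|\mu\|},\qquad\omega^2=\frac{H}{n\lambda(1-\gamma^2)}.$$
Bounding the maximum of squares by their sum gives $\mathbb E\xi^2\le H/n\le\omega^2$. Furthermore, $\mathbb E\|\tilde\mu-\mu\|^2\le\mathbb E[g^2/\alpha_s]/n\le H/n$, so Lemma 1 gives $\mathbb E\zeta^2\le\frac94\omega^2$. By Markov's inequality, the event $\Omega=\{\xi\le\frac12,\ \zeta\le\frac12\}$ fails with probability at most $13\omega^2$.

**The error on $\Omega$.** Note that $\|\bar\alpha-\alpha\|\le\xi$. The sample mean of $g$ is $\bar g=\langle\tilde\mu-\mu,\alpha\rangle$, and
$$\hat\mu-\mu=(\tilde\mu-\mu-\bar g\alpha)-\bar g(\bar\alpha-\alpha).$$
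The first term is the orthogonal projection of $\tilde\mu-\mu$ on $\mathbb R_0^K$, and $|\bar g|\le\|\tilde\mu-\mu\|$. On $\Omega$, we therefore have $\|\hat\mu-\mu\|\le\zeta\|\mu\|$ and $\|\hat\mu\|\ge\|\mu\|/2$.

The second term of Expression (4) equals $w\Delta\hat\mu/\|\hat\mu\|^2$, where $w$ is a weighted average of the ratios $\bar\alpha_a/\alpha_a$. Thus $|w-1|\le\xi$. Expanding the squares shows that
$$\Big\|\frac{\hat\mu}{\|\hat\mu\|^2}-\frac{\mu}{\|\mu\|^2}\Big\|=\frac{\|\hat\mu-\mu\|}{\|\hat\mu\|\,\|\mu\|}.$$
Since $|\Delta|\le\|\delta\|\|\mu\|$, we obtain
$$\Big\|\frac{w\Delta\hat\mu}{\|\hat\mu\|^2}-\delta^*\Big\|\le\frac{|\Delta|}{\|\hat\mu\|}(\xi+\zeta)\le2\|\delta\|(\xi+\zeta).$$
Truncation does not increase the error of any entry. By Lemma 1, on $\Omega$,
$$\|\hat\alpha_g-\alpha'\|\le c\|\delta\|+\xi+2\|\delta\|(\xi+\zeta).$$

**The total error.** Outside $\Omega$, the error is at most $\sqrt H$, because of the truncation. Also $\|\delta\|\le\sqrt H$ and $H\ge4$. Minkowski's inequality now gives
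$$\sqrt{\mathrm{MSE}(\hat\alpha_g)}\le c\|\delta\|+\omega+5\sqrt H\,\omega+\sqrt{13H}\,\omega\le c\|\delta\|+10\sqrt H\,\omega,$$
which is Expression (5). ∎

### A.2 The lower bound

The proof of Theorem 2 uses two lemmas. The first hides one feature behind a random function, which is the usual device in lower bounds for classification (Devroye et al., 1996). Here, the hiding must also withstand exact knowledge of the feature distributions.

Let $G$ be either $\{0,1\}$ with addition modulo 2, or $[0,1)$ with addition modulo 1. A *key* is a random function $\theta$ from a finite set $Z$ to $G$. Let $E\subseteq Z^n$ be a set of tuples for which $\theta(z_1),\dots,\theta(z_n)$ are independent and uniform, and let $p_E=|E|/|Z|^n$. We use two keys.

* The *linear key* is a uniformly random linear function from $Z=\{0,1\}^d$ to $\{0,1\}$, modulo 2. We let $E$ consist of the linearly independent tuples. Then $p_E\ge1-\sum_{i=0}^{n-1}2^{i-d}\ge1-2^{n-d}$.
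* The *free key* takes independent uniform values on $Z=\{1,\dots,k\}$. We let $E$ consist of the tuples with distinct entries. Then $p_E\ge1-n^2/k$.

Consider a setting with features $(u,h)$, where $h\in G$. Call a period *neutral* if, in that period, $h$ is uniform on $G$ and independent of $u$. Suppose that two classes $a$ and $b$ have $\alpha_a=\alpha_b$ and have the same distribution of $u$.

For each value of the key, we define two *hidden settings*. In the first, the features are replaced by $(u,z,t)$, where $z$ is uniform on $Z$ and independent of $(u,h,s)$, and $t=h+\theta(z)$. The second is obtained from the first by interchanging the names of classes $a$ and $b$ in all periods.

**Lemma 2.** *All hidden settings have the same base rates $\alpha$, slope and $\|\delta\|$ as the original setting. Every estimator that uses only the annotated sample and the feature distributions of neutral periods satisfies*
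$$\mathrm{MSE}(\hat\alpha)\ge p_E\,\frac{(\delta_a-\delta_b)^2}{2\alpha_a}$$
*in at least one hidden setting.*

*Proof.* For fixed $\theta$, the features $(u,z,t)$ are in bijection with $(u,h,z)$, and $z$ carries no information. Together with $\alpha_a=\alpha_b$, this proves the first claim.

In a neutral period, $u$, $z$ and $t$ are independent, and $z$ and $t$ are uniform. The feature distribution of that period is therefore the same in all hidden settings. Hence, we may regard the estimator as one fixed function of the annotated sample.

Now draw $\theta$ at random. Condition on all $(u_i,h_i,z_i,s_i)$, with $(z_1,\dots,z_n)\in E$. Then $t_1,\dots,t_n$ are independent and uniform. On $E$, the distribution of the annotated sample is thus determined by the distribution of $(u,s)$. The latter does not change when $a$ and $b$ are interchanged.

So the estimator has the same distribution on $E$ in both versions. The targets $\alpha'$ and $\alpha''$ of the two versions satisfy $\|\alpha'-\alpha''\|^2=2(\delta_a-\delta_b)^2/\alpha_a$. The lemma follows by taking the expectation, on $E$, of
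$$\tfrac12\|\hat\alpha-\alpha'\|^2+\tfrac12\|\hat\alpha-\alpha''\|^2\ge\tfrac14\|\alpha'-\alpha''\|^2. \tag{8}$$
∎

**Lemma 3.** *Suppose that the classes are partitioned into singletons and pairs, and that the features determine the part to which an object belongs. Suppose that, within each pair $\{a,b\}$, the features determine the class except on one set, on which $\eta$ is constant and the two classes have probability masses $m_a,m_b>0$. Then the slope is the maximum, over the pairs, of*
$$\frac{1/\alpha_a+1/\alpha_b}{1/m_a+1/m_b}.$$

*Proof.* Summing over the pairs, we have
$$\mathbb E\,V(f(s)\mid x)=\sum\frac{(f(a)-f(b))^2}{1/m_a+1/m_b},\qquad V(f(s))\ge\sum\frac{(f(a)-f(b))^2}{1/\alpha_a+1/\alpha_b}.$$
The second sum is the expected variance within the parts. Equality holds if $f$ has mean zero and is supported on a single pair. Now apply Expression (2). ∎

*Proof of Theorem 2.*

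**Part (a).** Let $m=1/(2+2\lambda)$ if $K=4$, and $m=1/(4+4\lambda)$ if $K>4$. Put
$$\alpha_1=\alpha_4=m,\qquad\alpha_2=\alpha_3=\lambda m,$$
and divide any remaining mass equally among the other classes. Take $G=\{0,1\}$ and define the features $(u,h)$ as follows.

* In class 2, $(u,h)=(0,0)$. In class 3, $(u,h)=(0,1)$.
* In class 1, $(u,h)=(0,0)$ with probability $\tau/2$. Otherwise, $u=1$ and $h$ is uniform.
* In class 4, $(u,h)=(0,1)$ with probability $\tau/2$. Otherwise, $u=4$ and $h$ is uniform.
* In each class $a>4$, $u=a$ and $h$ is uniform.

Lemma 3 applies with the pairs $\{1,2\}$ and $\{3,4\}$. Since $2\lambda+\tau=1+\lambda$, the slope is
$$\frac{1+1/\lambda}{2/\tau+1/\lambda}=\frac{\tau(1+\lambda)}{2\lambda+\tau}=\tau .$$

A period is neutral if the points $(0,0)$ and $(0,1)$ have equal mass. This holds in the first period. It holds after a drift $y$ precisely if
$$y_2+\tfrac\tau2y_1=y_3+\tfrac\tau2y_4 . \tag{9}$$
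The drift $\delta=\varepsilon(1,-\frac\tau2,\frac\tau2,-1,0,\dots,0)$ satisfies Expression (9). Using $4\lambda+\tau^2=(2-\tau)^2$, we find
$$\|\delta\|^2=\frac{\varepsilon^2(2-\tau)^2}{2\lambda m},\qquad\frac{(\delta_2-\delta_3)^2}{2\alpha_2}=\frac{\varepsilon^2\tau^2}{2\lambda m}=\kappa^2\|\delta\|^2 .$$
Choose $\varepsilon$ such that $\|\delta\|=D$. Then $\alpha+\delta$ is a probability vector, because $\alpha_a\ge\lambda/8\ge D^2$ for $a\le4$.

Classes 2 and 3 have equal base rates, and both have $u=0$. Lemma 2 with the linear key yields $2^{d+1}$ hidden settings and proves Expression (6). Expression (9) defines a subspace of $\mathbb R_0^K$ of dimension $K-2$. All periods with a drift in that subspace are neutral, which proves the claim about further periods.

Finally, we verify the statement on training that follows the Corollary. An object of class 2 or 3 satisfies $t=\theta(z)+\mathbf 1\{s=3\}+\iota$, where $\iota\in\{0,1\}$ records the interchange. A wrong pair $(\theta,\iota)$ agrees with such an object with probability at most $1/2$. Hence, $d+1+j$ annotated objects from these two classes identify the setting with probability at least $1-2^{-j}$. The two classes make up a fraction of at least $\lambda/4$ of the population.

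**Part (b).** Fix $0<\tau'<\tau$ and put $q=\tau'/(1-\tau')$. Let $\alpha=(m,m,1-2m)$, with $m$ small. Split $G=[0,1)$ into intervals $J_1$ and $J_2$ whose lengths have ratio $(1+q):1$. Define the features as follows.

* In class $a\in\{1,2\}$, $u=1$ and $h$ is uniform on $J_a$.
* In class 3, the features are drawn from $F_1$ with probability $qm/(1-2m)$. Otherwise, $u=0$ and $h$ is uniform on $G$.

The sets $\{1\}\times J_1$ and $\{1\}\times J_2$ have masses $(1+q)m$ and $m$, so the first period is neutral. By Lemma 3, applied to the pair $\{1,3\}$, the slope is $\tau'(1-m)/(1-2m)$. This is at most $\tau$ for small $m$.

Take $\delta=\varepsilon\big((1+q,1,0)-(2+q)\alpha\big)$, with $\varepsilon>0$ such that
$$D^2=\|\delta\|^2=\varepsilon^2\Big(\frac{(1+q)^2+1}{m}-(2+q)^2\Big).$$
As $m\to0$, we have $\varepsilon\to0$, so $\alpha+\delta$ is a probability vector for small $m$. The second period is neutral, because $F'$ is a mixture of $F$ and the uniform distribution on $\{1\}\times G$.

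We apply Lemma 2 to classes 1 and 2 with the free key, and we let $k\to\infty$. This gives
$$R_n(\alpha,\tau,D)^2\ge\frac{\varepsilon^2q^2}{2m}\ge\frac{q^2D^2}{2(1+q)^2+2}=\frac{q^2}{q^2+(2+q)^2}\,D^2 .$$
Since $q/(2+q)=\tau'/(2-\tau')$, the last fraction tends to $\kappa^2/(1+\kappa^2)$ as $\tau'\uparrow\tau$.

**Part (c).** Let $\delta=(D/2,-D/2)$ and let $u$ be constant. Split $G=[0,1)$ into two intervals of lengths $\alpha'_1$ and $\alpha'_2$, and let $h$ be uniform on the $a$-th interval in class $a$. The slope is $0$ and the second period is neutral. Lemma 2 with the free key gives the lower bound $(1-n^2/k)D^2$. Now let $k\to\infty$. ∎

### A.3 Drift in a random direction

By Expression (2), the slope depends only on the distribution $L$ of $\eta$. Let $\mathcal L$ be the set of distributions on the probability simplex with mean $\alpha$ and slope at most $\tau$. For $L\in\mathcal L$ and $y\in\mathbb R^K_0$, define
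$$\nu_j(L,y)=\mathbb E[\langle y,\eta\rangle^j\,\eta],\qquad j=0,1,2,\dots$$
For three classes, the proof of the next lemma rests on the characterisation of spherical distributions by linear regressions (Eaton, 1986). We include the short argument.

**Lemma 4.** *Under the assumptions of Theorem 3(a), for every $L\in\mathcal L$ there is a $y\in\mathbb R^K_0$ such that the vectors $\nu_j(L,y)$, $j\ge0$, span $\mathbb R^K$.*

*Proof.* Suppose not. Then, for every $y\in\mathbb R^K_0$, there is a $w\neq0$ such that
$$\mathbb E[\langle y,\eta\rangle^j\langle w,\eta\rangle]=0\qquad\text{for all }j\ge0. \tag{10}$$
The case $j=0$ shows that $w\in\mathbb R_0^K$.

**Three classes.** Since $\tau<1$, the variables $\langle y,\eta\rangle$ with $y\in\mathbb R^3_0$ form a two-dimensional subspace of $L^2$. Let $Y,Y'$ be an orthonormal basis of it, and put $Y_\phi=Y\cos\phi+Y'\sin\phi$.

Choose $y$ such that $\langle y,\eta\rangle=Y_\phi$. The case $j=1$ of Expression (10) forces $\langle w,\eta\rangle$ to be a nonzero multiple of $dY_\phi/d\phi$. Expression (10) then says that $\mathbb E[Y_\phi^{j+1}]$ has derivative zero in $\phi$, for all $j$. The $Y_\phi$ are bounded, so they all have the same distribution.

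Let $b$ be their common essential supremum. Taking the supremum over rational $\phi$ gives $Y^2+Y'^2\le b^2$ almost surely, and hence $b^2\ge2$. The variable $\alpha_a-\eta_a=\langle\alpha_a(\alpha-e_a),\eta\rangle$ equals $\sqrt{V(\eta_a)}\,Y_\phi$ for some $\phi$, and it is at most $\alpha_a$. Therefore $V(\eta_a)\le\alpha_a^2/2$, and
$$\mathbb E\|\eta-\alpha\|^2=\sum_a\frac{V(\eta_a)}{\alpha_a}\le\frac12 .$$
On the other hand, expanding $\eta-\alpha$ in an orthonormal basis of $\mathbb R^3_0$ gives $\mathbb E\|\eta-\alpha\|^2\ge2\lambda>1/2$. This is a contradiction.

**Four or more classes.** Let $s$ be drawn from $\eta$. Choose $y_a=\alpha_a(a-\mathbb E s)$, so that $\langle y,\eta\rangle=W-\mathbb Es$ with $W=\sum_aa\eta_a$. Since $W$ is bounded, Expression (10) implies that
$$\sum_aw_a\,\mathbb P(W\in B\mid s=a)=0$$
for every Borel set $B$. Expression (2), with $f$ the indicator of class $a$, gives
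$$\mathbb E[1-\eta_a\mid s=a]=\mathbb E[\eta_a(1-\eta_a)]/\alpha_a\le\tau .$$
As $|W-a|\le(K-1)(1-\eta_a)$, Markov's inequality yields
$$\mathbb P(|W-a|\ge\tfrac12\mid s=a)\le2(K-1)\tau<\tfrac12 .$$
The matrix with entries $\mathbb P(|W-b|<\frac12\mid s=a)$ is thus strictly diagonally dominant, and hence invertible. It follows that $w=0$, which is a contradiction. ∎

*Proof of Theorem 3.*

**Part (a).** Define
$$\Gamma_J(L,y)=\det\sum_{j=0}^J\nu_j(L,y)\,\nu_j(L,y)^T .$$
This is a polynomial in $y$, and it is continuous in $L$ in the weak topology. The sets $\{L\in\mathcal L:\Gamma_J(L,\cdot)\not\equiv0\}$ are open and increasing in $J$. By Lemma 4, they cover the compact set $\mathcal L$. Hence, one of them equals $\mathcal L$, and we fix that $J$.

Let $v_a=\delta_a/\alpha_a$ and $\rho=r-1$. By Expression (1), $\rho=v^T\eta$. Therefore,
$$\nu_j(L,\delta)=\mathbb E[\rho^je_s],\qquad v^T\nu_j(L,\delta)=\mathbb E\rho^{j+1},\qquad j=0,\dots,J. \tag{11}$$
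The moments $\mathbb E\rho^{j+1}$ are known from $F$ and $F'$. We replace $\nu_j$ by $\hat\nu_j=n^{-1}\sum_i\rho(x_i)^je_{s_i}$ and let $\hat v$ be the least squares solution of the resulting equations, or $0$ if that solution is not unique. We estimate $\alpha'_a$ by $\bar\alpha_a(1+\hat v_a)$, truncated to $[0,1]$. The distribution of this estimator depends on the setting only through $L$ and $\delta$.

Suppose that its worst-case average mean squared error does not tend to zero. Then the average stays above a positive constant along a subsequence of sample sizes $n$ and distributions $L_n\in\mathcal L$. By compactness, we may assume that $L_n\to L\in\mathcal L$.

The zero set of $\Gamma_J(L,\cdot)$ has Lebesgue measure zero. It is a cone, because rescaling $y$ only rescales the $\nu_j$. Thus $\Gamma_J(L,\delta)\neq0$ for almost every $\delta$ on the sphere. Fix such a $\delta$.

Since $|\rho|\le1$, Chebyshev's inequality and weak convergence give $\hat\nu_j\to\nu_j(L,\delta)$ and $\bar\alpha\to\alpha$ in probability. The moments in Expression (11) converge to those under $L$. The limiting system has full column rank and solution $v$, so $\hat v\to v$ in probability. The estimator is bounded, so its mean squared error tends to zero. Dominated convergence over $\delta$ gives a contradiction.

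**Part (b).** We identify $\mathbb R^3_0$ with the Euclidean plane by means of an orthonormal basis. For $y\in\mathbb R^3_0$, we have
$$|y_a|=\tfrac13|\langle y,e_a-\alpha\rangle|\le\tfrac{\sqrt2}{3}\|y\| .$$
Hence, $\alpha+y$ is a probability vector whenever $\|y\|\le1/\sqrt2$.

*The settings.* Let $A$ be a symmetric $2\times2$ matrix with eigenvalues $1/4$ and $\lambda<1/4$, and let $O_1,\dots,O_k$ be orthogonal $2\times2$ matrices. The features are $x=(z,t)$. In the first period, $z$ is uniform on $\{1,\dots,k\}$ and, independently, $t$ is uniform on the circle of radius $\sqrt2$. We put
$$\eta(z,t)=\alpha+A^{1/2}O_zt .$$
This is a probability vector with mean $\alpha$. Moreover, $\mathbb E\langle y,\eta\rangle^2=\langle y,Ay\rangle$, so the slope is $\tau$. The distribution $F$ does not depend on $A$ or the $O_z$. By Expression (1),
$$r(z,t)=1+\langle w_z,t\rangle,\qquad w_z=O_z^Tq,\qquad q=A^{1/2}\delta .$$
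The available data thus consist of $w=(w_1,\dots,w_k)$ and the annotated sample.

We draw the orientation of $A$ uniformly, and each $O_z$ from the Haar measure on the orthogonal group. All draws are independent of each other and of $\delta$. It suffices to bound the resulting average mean squared error from below.

*The distribution of the data.* Condition on $(A,\delta)$ and write $\sigma^2=\|q\|^2=\langle\delta,A\delta\rangle$. The $w_z$ are independent and uniform on the circle of radius $\sigma$. Let $Q$ be the reflection that fixes $q$. Replacing $O_z$ by $QO_z$ changes neither its distribution nor $w_z$. Since $(I+Q)/2=qq^T/\sigma^2$, it follows that
$$\mathbb E[O_z\mid w]=qw_z^T/\sigma^2 .$$
Given $w$, the $O_z$ remain independent. Let $E$ be the event that $z_1,\dots,z_n$ are distinct. On $E$, and given $w$ and $x_1,\dots,x_n$, the classes $s_i$ are therefore independent, with probability vectors
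$$\alpha+\sigma^{-2}\langle w_{z_i},t_i\rangle\,A\delta .$$
We conclude that, on $E$, the distribution of the data depends on $(A,\delta)$ only through $A\delta$ and $\sigma$.

*A symmetry.* Let $U$ be the reflection that fixes $A\delta$. The map $(A,\delta)\mapsto(UAU,U\delta)$ leaves $A\delta$ and $\sigma$ unchanged. It also preserves the distribution of $(A,\delta)$.

To see the latter, let $\phi$ be the polar angle of $\delta$, and let $\psi$ be the angle, modulo $\pi$, from the leading eigenvector of $A$ to $\delta$. These angles are independent and uniform. The angle $\chi$ from $\delta$ to $A\delta$ is a function of $\psi$. The map sends $(\phi,\psi)$ to $(\phi+2\chi(\psi),-\psi)$, which preserves the uniform distribution.

We have $\|\delta-U\delta\|=2D|\sin\chi|$. By Expression (8), the average mean squared error of every estimator is therefore at least
$$(1-n^2/k)\,D^2\,\mathbb E\sin^2\chi .$$

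*The mean angle.* Put
$$\beta_0=\frac{1/4-\lambda}{1/4+\lambda}=\frac{4\tau-3}{5-4\tau}.$$
In complex coordinates along its eigenvectors, $A$ maps $e^{i\psi}$ to a positive multiple of $e^{i\psi}+\beta_0e^{-i\psi}$. Hence,
$$e^{2i\chi}=\frac{1+\beta_0e^{-2i\psi}}{1+\beta_0e^{2i\psi}} .$$
Expanding the denominator as a geometric series gives $\mathbb E\,e^{2i\chi}=1-\beta_0^2$. It follows that $\mathbb E\sin^2\chi=\beta_0^2/2$. Letting $k\to\infty$ completes the proof. ∎
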